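# Deciding bounded-time satisfiability of branching real time specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** HCMTL\* is a branching-time logic for hyperproperties of real time systems. Deka, Zhang, Chadha and Viswanathan showed that it can be checked on a given timed automaton up to a time bound. We ask whether a specification is met by any system at all, finite-state or not. Without a time bound this is highly undecidable already for TCTL. We prove that bounded-time satisfiability is decidable for all sentences that compare only existentially quantified executions with one another. This covers the whole branching extension of metric temporal logic. It also shows that TCTL with bounded operators is decidable in its original semantics. Over finitely variable systems, admitting any other quantifier pattern for comparing executions ($\exists\forall$, $\forall\exists$ or $\forall\forall$) gives undecidability at time bound 3. Our procedure reduces satisfiability to monadic sentences over the reals in which infinite sets are quantified only existentially. We show that such sentences have Borel witnesses whenever they are true, and apply Manthe's decidability theorem for the Borel monadic theory of order.

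## I. Introduction

Many security guarantees of timed protocols concern the options that remain open during an execution. A signer must always be able to finish or abort in time, and a commitment must open on every continuation. Other guarantees, such as the absence of timing leaks, compare several executions and are *hyperproperties* [5]. Deka et al. [7] introduced HCMTL\* to express both kinds. They proved that checking it on a timed automaton is undecidable in general and decidable up to a time bound.

Verification starts from a finished design. Before there is one, a designer needs to know whether the requirements are consistent, whether they exclude a leak, and whether a given component can be restricted so as to meet them. These are satisfiability questions.

For linear time, Ouaknine, Rabinovich and Worrell [19] showed that a time bound makes satisfiability of metric temporal logic (MTL) decidable. For branching time, Alur, Courcoubetis and Dill [2] showed that satisfiability of TCTL is $\Sigma^1_1$-hard. To our knowledge it was not known whether a time bound helps here.

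Two obstacles block the method of [7], [19]. First, the unknown is a tree that may branch at every real instant, while a monadic formula quantifies over subsets of a single time line. Second, the method needs predicates that change finitely often. A branching subformula can be true on an arbitrary set of reals, even if each execution has only one event.

**Our contributions.** Say that a quantifier $Q'\pi'$ *depends* on an enclosing quantifier $Q\pi$ if $\pi$ occurs free in the subformula that $Q'\pi'$ begins. The *type* of this dependency is $QQ'$. Sentences with no dependencies form the branching extension of MTL, in which quantifiers may still nest and alternate freely.

**Theorem 1.** *Let $\Delta\subseteq\{\exists\exists,\exists\forall,\forall\exists,\forall\forall\}$. Bounded-time satisfiability over finitely variable systems, for HCMTL\* sentences whose dependencies have types in $\Delta$, is decidable if and only if $\Delta\subseteq\{\exists\exists\}$.*

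**Decidability.** The positive half also holds without finite variability, and under side conditions such as conformance to a timed automaton (Theorem 2). We overcome the first obstacle by describing the largest possible model in monadic logic, one time unit at a time, with no universal quantifier over infinite sets. For the second, we prove that this fragment of the monadic theory of the reals is decidable (Theorem 6), although the full theory is not [21], [10]. That proof uses a recent theorem of Manthe [18].

**Lower bounds.** The negative half holds at time bound 3 (Theorem 10). With the bound as part of the input, the problem is non-elementary even without dependencies (Theorem 11).

**Organization.** Section II defines the logic and the problems, and Section III gives examples. Section IV proves decidability and Section V the lower bounds. Sections VI and VII discuss related and future work.

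## II. The logic HCMTL\*

Fix a finite set $P$ of propositions and an integer $N\ge1$. The time domain is $\mathbb T=[0,N)$. A map on $\mathbb T$, or a subset of it, is *finitely variable* if it is constant on each member of some finite partition of $\mathbb T$ into intervals.

### A. Syntax

Formulas are given by

$$\varphi::=\top\mid\bot\mid p_\pi\mid\neg p_\pi\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathsf U_I\,\varphi\mid\varphi\,\mathsf R_I\,\varphi\mid\exists\pi\,\varphi\mid\forall\pi\,\varphi .$$

Here $p\in P$, $\pi$ is a path variable, and $I$ is a possibly singular interval with endpoints in $\mathbb N\cup\{\infty\}$. Rational constants can be handled by scaling. We put $\mathsf F_I\varphi=\top\,\mathsf U_I\,\varphi$ and $\mathsf G_I\varphi=\bot\,\mathsf R_I\,\varphi$, omit $I=[0,\infty)$, and write $=c$ for $[c,c]$.

Temporal operators occur only below a quantifier, and bound variables are distinct. We have added $\mathsf R$, the dual of $\mathsf U$, to the syntax of [7]. Negation is therefore available as an abbreviation.

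### B. Systems and Semantics

A *system* consists of a set $V$ of states, each labelled by a subset of $P$, and a nonempty set $E$ of *executions* $\rho:\mathbb T\to V$ with a common initial state. The set $V$ may be infinite. The *trace* of $\rho$ is the induced map $\mathbb T\to2^P$. A system is finitely variable if all its traces are. We write $\rho'\approx_t\rho$, and call $\rho'$ a *branch* of $\rho$ at $t$, if the two agree on $[0,t]$.

A formula is evaluated at a triple $(\Pi,\rho,t)$. Here $\Pi$ assigns executions to the free variables, and $\rho$ is the execution quantified last.

- $p_\pi$ holds if $p$ labels $\Pi(\pi)(t)$. Boolean connectives are as usual.
- $\varphi_1\mathsf U_I\varphi_2$ holds if, for some $t'\in\mathbb T$ with $t'>t$ and $t'-t\in I$, $\varphi_2$ holds at $t'$ and $\varphi_1$ holds throughout $(t,t')$.
- $\exists\pi\,\varphi$ holds if $\varphi$ holds at $(\Pi[\pi\mapsto\rho'],\rho',t)$ for some $\rho'\in E$ with $\rho'\approx_t\rho$.
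- $\mathsf R_I$ and $\forall$ are the duals of $\mathsf U_I$ and $\exists$.

The truth at $(\rho,t)$ of a sentence that begins with a quantifier depends only on $\rho|_{[0,t]}$. A system *satisfies* a sentence if the sentence holds at time 0.

This extends the interval-based semantics of [7]: for a timed automaton, take the state at time $t$ to be the prefix of the run up to $t$. Two conventions differ, and neither affects Theorem 1.

- Executions that end early can be padded. A proposition marks their duration and guards literals and quantifiers. This creates no dependency.
- Nested quantifiers never leave an initial state. To allow several initial states, put the top level in disjunctive normal form and test each existential conjunct separately, together with all the universal ones.

### C. Satisfiability Problems

As in [7], [19], $\mathrm{MSO}(<,+1)$ is monadic second order logic over $\mathbb T$ with set quantifiers ranging over finitely variable sets. We allow its free predicates to denote arbitrary sets.

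**[Satisfiability]** Given a sentence $\varphi$ and a bound $N$, does some finitely variable system satisfy $\varphi$?

**[Constrained satisfiability]** Given also $\mathrm{MSO}(<,+1)$ formulas $\kappa(P)$ and $\eta(P,\bar X,t)$, is there a system with the following properties?

1. It satisfies $\varphi$.
2. Each of its traces satisfies $\kappa$.
3. For every execution $\rho$, time $t$ and finitely variable $\bar X$, the trace of some branch of $\rho$ at $t$ satisfies $\eta(P,\bar X,t)$.

The formula $\kappa$ can say that each proposition equals some finitely variable set. So the first problem is a special case of the second.

## III. Examples

**Consistency.** Timeliness in contract signing has the shape

$$\forall\pi\,\mathsf G\big(\mathit{start}_\pi\Rightarrow\exists\pi'\,\mathsf F_{[0,T]}(\mathit{signed}_{\pi'}\vee\mathit{abort}_{\pi'})\big).$$

It has no dependency, and neither do the two fairness conditions for timed commitments in [7]. The following deniability property has one dependency, of type $\exists\exists$:

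$$\forall\pi\,\mathsf G\Big(\mathit{setup}_\pi\Rightarrow\exists\pi_1\exists\pi_2\big(\mathsf F\,\mathit{yes}_{\pi_1}\wedge\mathsf F\,\mathit{no}_{\pi_2}\wedge\mathsf G(o_{\pi_1}\Leftrightarrow o_{\pi_2})\big)\Big).$$

We can decide whether any conjunction of such requirements is consistent up to time $N$.

**Timing leaks.** The absence of timing leaks is a $\forall\forall$ property, and negation turns type $\forall\forall$ into $\exists\exists$. So we can decide whether every system that meets the requirements above is free of timing leaks up to time $N$.

**Open systems.** By the encoding of runs in [7, Section IV-B], $\kappa$ can say that a trace is a run of a given timed automaton. It can also say that the trace is observationally equal to some run of an ideal automaton. To model an environment, let $\kappa$ make the inputs left-continuous. Let $\eta$ say that if $\bar X$ is left-continuous, then the inputs equal $\bar X$ after $t$. The system can then never refuse an input.

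**Arbitrary truth sets.** Let $N=2$ and $\emptyset\ne A\subseteq(0,1)$. For each $a\in A$ take an execution in which $p$ holds only at time $1+a$, and let all of them agree on $[0,1]$. Within $(0,1)$, the sentence $\theta=\exists\pi'\,\mathsf F_{=1}p_{\pi'}$ holds exactly on $A$. Such behaviour can be forced. The sentence

$$\forall\pi\,\mathsf G_{(0,1)}\big(\neg(\theta\,\mathsf U\,\top)\wedge\neg(\neg\theta\,\mathsf U\,\top)\big)$$

holds for $A=\mathbb Q\cap(0,1)$. In each of its models, both $\theta$ and $\neg\theta$ hold densely in $(0,1)$.

## IV. Deciding satisfiability

**Theorem 2.** *Bounded-time constrained satisfiability is decidable for sentences all of whose dependencies have type $\exists\exists$.*

The proof has three parts.

1. We define the positive monadic formulas and show that their truth over the reals is decidable.
2. We replace systems by sets of labelled paths, among which there is a greatest one.
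3. We define this greatest set by a positive formula.

### A. Monadic Second Order Logic

A *structure* $(J;\bar X)$ is a nonempty real interval $J$ with a tuple of subsets. Larger sets are tacitly intersected with $J$. The atoms are $X\subseteq Y$ and $X\prec Y$. The latter says that $x<y$ for all $x\in X$ and $y\in Y$, so $X\prec X$ says that $X$ is empty.

*Positive formulas* are built from atoms, negated atoms, $\top$ and $\bot$ using

- $\wedge$ and $\vee$;
- the quantifiers $\exists^{\rm fin}X$ and $\forall^{\rm fin}X$ over finite sets;
- the quantifier $\exists X$ over arbitrary sets.

Formulas without the last quantifier are closed under negation. They define singletons, so first-order quantifiers of both kinds are available. Relativizing a positive formula to an interval with given endpoints keeps it positive. In the *Borel semantics*, $\exists X$ ranges over Borel sets only.

The *rank* of a formula is its quantifier depth. Fix the free variables. Repeated passage to disjunctive normal form gives a computable finite set $\Lambda_k$ of positive formulas of rank at most $k$, to which all such formulas effectively reduce in both semantics. The *type* $\mathrm{tp}_k(M)$ is the set of members of $\Lambda_k$ true in $M$. We write $M\preceq_kM'$ if $\mathrm{tp}_k(M)\subseteq\mathrm{tp}_k(M')$.

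We need a one-sided form of the composition method [21]. We write $M+M'$ for a structure split into a left part $M$ and a right part $M'$.

**Lemma 3.**

*(a) From a positive $\psi$ of rank at most $k$ one can compute finitely many pairs $(\alpha_l,\beta_l)$ of positive formulas of rank at most $k$ such that*

$$M+M'\models\psi\iff M\models\alpha_l\text{ and }M'\models\beta_l\text{ for some }l.$$

*This remains true if $\psi$ has extra unnegated atoms $K(\bar Y)$ that depend only on the restriction of $\bar Y$ to $M'$. Then $K$ occurs only in the $\beta_l$, and unnegated.*

*(b) Let $M$ and $M'$ be partitioned into intervals $M_j$ and $M'_j$, indexed by the same countable linear order. If $M_j\preceq_kM'_j$ for all $j$, then $M\preceq_kM'$. This also holds when $M'$ and the $M'_j$ are read in the Borel semantics.*

*Proof.* The atom $X\subseteq Y$ holds iff it holds in each part. The atom $X\prec Y$ holds iff it holds in each part and no part meeting $Y$ strictly precedes a part meeting $X$. So the atoms of the whole are determined by those of the parts.

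(a) Use induction on $\psi$. Literals are covered by the observation above, and $K(\bar Y)$ gives the pair $(\top,K(\bar Y))$. Distributivity handles $\wedge$ and $\vee$.

A set, or a finite set, is an independent choice of one in each part. Hence an existential quantifier is applied to both members of each pair. For $\forall^{\rm fin}$, first rewrite the disjunction of pairs as a conjunction of clauses "$M\models\alpha$ or $M'\models\beta$". Apply the quantifier to both members of each clause, and rewrite back.

(b) Use induction on $k$. Corresponding parts satisfy the same literals, and hence so do $M$ and $M'$. It remains to treat formulas that begin with a quantifier.

Let $X$ witness $\exists X\psi$ in $M$, and let $\chi_j$ be the conjunction of $\mathrm{tp}_{k-1}(M_j,X)$. Then $\exists X\chi_j$ has a witness $X'_j$ in $M'_j$. By induction, $\bigcup_jX'_j$ witnesses $\psi$ in $M'$. This union is Borel if the $X'_j$ are. The same argument handles $\exists^{\rm fin}$, since $\chi_j$ records whether $X$ meets $M_j$.

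Finally let $M\models\forall^{\rm fin}X\psi$, and let $X'$ be a finite subset of $M'$. Let $\chi_j$ be the disjunction of the members of $\Lambda_{k-1}$ that fail in $(M'_j,X')$. Then $\forall^{\rm fin}X\chi_j$ fails in $M'_j$, and hence in $M_j$. This gives a finite $X_j$ with $(M_j,X_j)\preceq_{k-1}(M'_j,X')$. The set $X_j$ is empty whenever $X'$ misses $M'_j$. So $\bigcup_jX_j$ is finite and satisfies $\psi$. By induction, so does $X'$. ∎

### B. Borel Witnesses

**Theorem 4 (Manthe [18]).** *The monadic second order theory of $(\mathbb R,<)$, with set quantifiers ranging over Borel sets, is decidable.*

To use this theorem we must replace arbitrary witnesses by Borel ones. The starting point is that the type of an interval is a Borel function of its endpoint, however complicated the predicates are.

**Lemma 5.** *Let $\bar X$ be arbitrary subsets of a bounded interval $(a,b)$. The maps $t\mapsto\mathrm{tp}_k((a,t);\bar X)$ and $t\mapsto\mathrm{tp}_k((t,b);\bar X)$ on $(a,b)$ have Borel fibres.*

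*Proof.* By symmetry, consider the first map. For types $\sigma$ and $e$, take the sequences $q_0<q_1<\cdots$ of rationals in $(a,b)$ such that $(a,q_0]$ has type $\sigma$ and every $(q_n,q_{n+1}]$ has type $e$. They form a closed subset of $\mathbb Q^{\mathbb N}$, where $\mathbb Q$ is discrete. The supremum is a Borel function of the sequence. So the set $A_{\sigma,e}$ of their suprema lying in $(a,b)$ is analytic.

Every $t\in(a,b)$ lies in some $A_{\sigma,e}$. To see this, take rationals increasing to $t$, colour each pair $q<q'$ by the type of $(q,q']$, and apply Ramsey's theorem. By Lemma 3(b), the map is constant on each $A_{\sigma,e}$.

Thus each fibre and its complement are finite unions of analytic sets. By Souslin's theorem [16], an analytic set with analytic complement is Borel. ∎

**Theorem 6.** *A positive sentence is true in $[0,1)$ iff it is true there in the Borel semantics. Consequently, truth of positive sentences in $[0,1)$ is decidable.*

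*Proof.* The second claim follows from the first and Theorem 4. Indeed, $[0,1)$ is order-isomorphic to a closed half-line, and a set is finite iff each of its nonempty Borel subsets has a least and a greatest element. Borel truth implies truth, because $\exists X$ is never negated. We prove the converse.

*A countable algebra.* Consider the first-order structure whose elements are all subsets of $[0,1)$, with the relations $\subseteq$, $\prec$ and "is finite". Let $\mathcal B$ be a countable elementary substructure that contains the rational singletons. It contains every set definable from its members. In particular, it is a Boolean algebra containing the intervals with rational endpoints.

*A map into the Borel sets.* There is a Boolean homomorphism $X\mapsto X^*$ from $\mathcal B$ to the Borel subsets of $[0,1)$ that fixes every Borel member of $\mathcal B$. We build it by Sikorski's extension argument [22].

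Start with the identity on the Borel members, and adjoin the other members one at a time. To adjoin $X$ to a subalgebra $\mathcal C$ on which the map is defined, put

$$X^*=\bigcup\{Y^*:Y\in\mathcal C,\ Y\subseteq X\}.$$

This countable union is Borel. For $Y,Y'\in\mathcal C$, the inclusions $Y\subseteq X\subseteq Y'$ imply $Y^*\subseteq X^*\subseteq Y'^*$. Hence

$$(Y\cap X)\cup(Y'\setminus X)\ \mapsto\ (Y^*\cap X^*)\cup(Y'^*\setminus X^*)$$

is well defined for all $Y,Y'\in\mathcal C$, and extends the homomorphism.

*Claim.* Let $J\in\mathcal B$ be an interval, let $\bar X\in\mathcal B$ be subsets of $J$, and let $\psi$ be positive. If $(J;\bar X)\models\psi$, then $(J;\bar X^*)\models\psi$ in the Borel semantics.

The theorem is the case $J=[0,1)$. We use induction on the rank $k$ of $\psi$. Conjunctions and disjunctions are immediate.

*Literals.* The homomorphism preserves $X\subseteq Y$. Suppose $X\prec Y$. The downward closure of $X$ is an interval in $\mathcal B$ that contains $X$ and misses $Y$. It is fixed by the map, so $X^*\prec Y^*$. The failure of an atom is witnessed by one or two singletons. These can be chosen in $\mathcal B$, and are then fixed as well.

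*Existential quantifiers.* By elementarity there is a witness $Y\in\mathcal B$. By induction, $Y^*$ is a Borel witness. If $Y$ is finite, then $Y^*=Y$.

*Universal quantifiers.* Let $\psi=\forall^{\rm fin}D\,\psi'$ and fix a finite $D\subseteq J$. Let $\bar X'$ agree with $\bar X^*$ on $D$ and with $\bar X$ elsewhere. We first show that

$$\mathrm{tp}_k(J;\bar X')=\mathrm{tp}_k(J;\bar X).\tag{1}$$

Nothing changes at a point $r\in D$ with $\{r\}\in\mathcal B$. Every other $r\in D$ is interior to $J$, because the endpoints of $J$ are definable. Surround these points by disjoint intervals $(a,b)\subseteq J$ with rational endpoints. By Lemma 3(b), it suffices to prove (1) on one such interval, around a point $r$.

Let $B$ be the set of $t\in(a,b)$ such that, under $\bar X$, the interval $(a,t)$ has the same rank-$k$ type as $(a,r)$, and $(t,b)$ the same as $(r,b)$. These two types are finite sets of formulas. So $B$ is definable from $\bar X$, $a$ and $b$, and it belongs to $\mathcal B$. It is Borel by Lemma 5. Thus $r\in B=B^*$.

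Among the sets obtained by intersecting, for each $j$, either $X_j$ or its complement, let $C$ be the one with $r\in C^*$. Then $r\in(B\cap C)^*$, so $B\cap C$ contains some point $t$.

Split $((a,b);\bar X)$ at $t$, and split $((a,b);\bar X')$ at $r$. The left parts have equal types, and so do the right parts, since $t\in B$. The middle points carry the same predicates, since $t\in C$ and $r\in C^*$. Lemma 3(b) gives (1).

By (1), $(J;\bar X')\models\psi$, and hence $(J;\bar X',D)\models\psi'$. Partition $J$ into the points of $D$ and countably many intervals from $\mathcal B$. Half-open intervals with rational endpoints suffice, together with any endpoints of $J$.

On each point of $D$, the structures $(J;\bar X',D)$ and $(J;\bar X^*,D)$ coincide. On any other part $J'$ they are $(J';\bar X,\emptyset)$ and $(J';\bar X^*,\emptyset)$. The induction hypothesis for rank $k-1$ applies to these, because $(X\cap J')^*=X^*\cap J'$. By Lemma 3(b), $(J;\bar X^*,D)\models\psi'$ in the Borel semantics. ∎

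**From $[0,N)$ to $[0,1)$.** We use the stacking construction of [19]. A map $\lambda$ on $\mathbb T$ is represented by its $N$ *blocks* $x\mapsto\lambda(i+x)$ on $[0,1)$. A time $i+x$ is represented by its *phase* $x$, and $i$ is handled by a finite case distinction. A constraint $t'-t\in I$ then becomes an order constraint on phases.

A finitely variable subset of $[0,1)$ is coded by three finite sets $D,D_0,D_1$. It contains $x$ if $x\in D_0$, or if $x\notin D$ and the last point of $D$ before $x$ lies in $D_1$. Therefore every $\mathrm{MSO}(<,+1)$ formula translates to a positive formula that uses only $\exists^{\rm fin}$ and $\forall^{\rm fin}$.

### C. Translating Systems to Labelled Paths

Fix an instance $(\varphi,\kappa,\eta,N)$ as in Theorem 2. Let $\Theta$ be the set of subformulas of $\varphi$ that begin with a quantifier and have no free variable. Then $\varphi$ is a monotone Boolean combination of members of $\Theta$. Put $\Sigma=2^{P\cup\Theta}$. A *path* is an arbitrary map $\lambda:\mathbb T\to\Sigma$.

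For $\theta\in\Theta$, form $\theta^\circ$ by replacing each maximal proper subformula $\theta'\in\Theta$ with the atom $\theta'_\pi$. Here $\pi$ is the variable of the nearest enclosing quantifier. The new atoms are unnegated. The hypothesis on dependencies has two consequences.

- If $\theta=\forall\pi\,\psi$, then $\theta^\circ=\forall\pi\,\psi^\circ$ with $\psi^\circ$ quantifier-free, because nothing depends on a universal quantifier.
- If $\theta$ begins with $\exists$, then all quantifiers of $\theta^\circ$ are existential, because a universal quantifier depends on nothing.

Let $\mathrm{Loc}$ be the set of paths $\lambda$ that satisfy $\kappa$ and on which $\psi^\circ$ holds at $t$ whenever $\forall\pi\,\psi\in\lambda(t)$.

For a path $\lambda$, a time $t$ and a set $\mathcal G$ of paths, let $\mathrm{Req}(\lambda,t,\mathcal G)$ be the conjunction of two conditions.

- For each existential $\theta\in\lambda(t)$, the sentence $\theta^\circ$ holds at $(\lambda,t)$ when quantifiers range over $\mathcal G$.
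- For each finitely variable $\bar X$, some $\mu\in\mathcal G$ with $\mu\approx_t\lambda$ satisfies $\eta(P,\bar X,t)$.

Writing out the semantics expresses $\mathrm{Req}$ as a positive formula with extra unnegated atoms "$\mu\in\mathcal G$". Temporal operators look only forward, so every quantified path agrees with $\lambda$ on $[0,t]$. This gives the following properties.

**(R1)** $\mathrm{Req}(\lambda,t,\mathcal G)$ depends on $\lambda$ only through $\lambda|_{[0,t]}$.

**(R2)** If $\mathrm{Req}(\lambda,t,\mathcal G)$ holds and every $\mu\in\mathcal G$ with $\mu\approx_t\lambda$ lies in $\mathcal G'$, then $\mathrm{Req}(\lambda,t,\mathcal G')$ holds.

For $0\le i\le N$, call $\mathcal G\subseteq\mathrm{Loc}$ *$i$-coherent* if $\mathrm{Req}(\lambda,t,\mathcal G)$ holds for all $\lambda\in\mathcal G$ and $t\in[i,N)$. By (R2), the union $\mathcal G_i$ of all $i$-coherent sets is $i$-coherent. We have $\mathcal G_0\subseteq\cdots\subseteq\mathcal G_N=\mathrm{Loc}$.

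**Lemma 7.** *The instance has a solution iff, for some $\lambda\in\mathcal G_0$, the letter $\lambda(0)$ makes the Boolean combination $\varphi$ true.*

*Proof.* Given a solution, map each execution $\rho$ to the path $\hat\rho$ that records its trace and the members of $\Theta$ true at $(\rho,t)$. Let $\mathcal G$ be the image. Since $\rho$ is a branch of itself, $\hat\rho\in\mathrm{Loc}$.

Moreover, $\rho\approx_t\rho'$ implies $\hat\rho\approx_t\hat\rho'$. So witnesses for existential quantifiers and for $\eta$ are mapped to witnesses. Induction on the subformulas of each existential $\theta^\circ$ now gives $\mathrm{Req}(\hat\rho,t,\mathcal G)$. Hence $\mathcal G\subseteq\mathcal G_0$, and $\hat\rho(0)$ makes $\varphi$ true.

Conversely, take $\Sigma$ as the set of states and $\{\mu\in\mathcal G_0:\mu(0)=\lambda(0)\}$ as the set of executions. The conditions on $\kappa$ and $\eta$ hold. We show by induction on $\theta$ that $\theta\in\mu(t)$ implies that $\theta$ holds at $(\mu,t)$.

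If $\theta$ is existential, then $\theta^\circ$ holds by $\mathrm{Req}$. If $\theta$ is universal, then every branch of $\mu$ at $t$ also carries $\theta$ at $t$, so $\theta^\circ$ holds by the definition of $\mathrm{Loc}$. In both cases the induction hypothesis lets us replace each unnegated atom $\theta'_\pi$ by $\theta'$. It follows that the system satisfies $\varphi$. ∎

### D. Decidability

The set $\mathcal G_0$ is a greatest fixed point over sets of paths, so its definition is not monadic. We show that, within one time unit, it suffices to record which types of prefixes are viable at which phases.

**Lemma 8.** *For each $i$ one can compute a positive formula $\gamma_i$ that defines $\mathcal G_i$.*

*Proof.* The set $\mathcal G_N=\mathrm{Loc}$ is definable in $\mathrm{MSO}(<,+1)$, which gives $\gamma_N$. Suppose that $\gamma_{i+1}$ is known. For a path $\lambda$, write $Z_\lambda$ for its blocks $0,\dots,i-1$ and $Y_\lambda$ for its block $i$.

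*Cutting at a phase.* For $x\in[0,1)$ and a set $K$ of maps $(x,1)\to\Sigma$, let

$$\mathcal G[x,K]=\{\mu\in\mathcal G_{i+1}:Y_\mu|_{(x,1)}\in K\}.$$

In the formula for $\mathrm{Req}(\lambda,i+x,\mathcal G)$, replace "$\mu\in\mathcal G$" by $\gamma_{i+1}(\mu)\wedge K(Y_\mu)$. Apply Lemma 3(a) to the split $[0,x]+(x,1)$.

By (R1), we may take $\lambda$ to be empty after time $i+x$. The point $x$ is definable in the left part as its maximum. So we obtain positive formulas $\alpha_l$ and $\beta_l[K]$, the same for all $x$ and $K$, such that

$$\mathrm{Req}(\lambda,i+x,\mathcal G[x,K])\iff\exists l:\ ([0,x];Z_\lambda,Y_\lambda)\models\alpha_l\ \text{ and }\ ((x,1);Z_\lambda)\models\beta_l[K].\tag{2}$$

The $\alpha_l$ do not mention $K$. We can therefore bound their rank before defining $K$. Choose $k$ so that, after normalization, all $\alpha_l$ lie in $\Lambda=\Lambda_k$, over the variables $Z,Y$. Write $\mathrm{tp}$ for $\mathrm{tp}_k$.

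*Extending a type.* For each $\alpha\in\Lambda$, fix the pairs given by Lemma 3(a), normalized into $\Lambda$. For $\tau\subseteq\Lambda$ and a structure $M'$, let $\tau\cdot M'$ be the set of $\alpha$ having a pair $(\alpha',\beta')$ with $\alpha'\in\tau$ and $M'\models\beta'$. This operation is monotone in $\tau$, and

$$\mathrm{tp}(M+M')=\mathrm{tp}(M)\cdot M'.\tag{3}$$

For fixed $\tau$ and $\tau'$, the condition $\tau'\subseteq\tau\cdot M'$ is a positive formula about $M'$.

*The formula.* Fix $Z$, and let $W=(W_\tau)_{\tau\subseteq\Lambda}$ be a family of subsets of $[0,1)$.

- A block $Y$ is *covered at $x$* if there is $\tau$ with $x\in W_\tau$ and $\tau\subseteq\mathrm{tp}([0,x];Z,Y)$.
- $K_{x,\tau}$ is the set of maps $Y$ on $(x,1)$ such that, for each $x'\in(x,1)$, there is $\tau'$ with $x'\in W_{\tau'}$ and $\tau'\subseteq\tau\cdot((x,x'];Z,Y)$.
- $W$ is *valid* if, for all $\tau$ and all $x\in W_\tau$, there is $l$ with $\alpha_l\in\tau$ and $((x,1);Z)\models\beta_l[K_{x,\tau}]$.

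All three conditions are positive, because $\tau$, $\tau'$ and $l$ range over finite sets and $K$ is unnegated in $\beta_l$. Taking $Z=Z_\lambda$, define

$$\gamma_i(\lambda)\ =\ \gamma_{i+1}(\lambda)\wedge\exists W\,\big(W\text{ is valid and }Y_\lambda\text{ is covered at every }x\big).$$

*Every $\lambda\in\mathcal G_i$ satisfies $\gamma_i$.* Let $W_\tau$ be the set of $x$ for which some $\mu\in\mathcal G_i$ has $Z_\mu=Z$ and $\mathrm{tp}([0,x];Z,Y_\mu)=\tau$. Then $Y_\lambda$ is covered everywhere.

To check validity, let $\mu$ witness $x\in W_\tau$. Consider any $\nu\in\mathcal G_i$ with $\nu\approx_{i+x}\mu$, and any $x'>x$. Put $\tau'=\mathrm{tp}([0,x'];Z,Y_\nu)$. Then $x'\in W_{\tau'}$, and $\tau'=\tau\cdot((x,x'];Z,Y_\nu)$ by (3). Thus $\nu\in\mathcal G[x,K_{x,\tau}]$.

Since $\mathrm{Req}(\mu,i+x,\mathcal G_i)$ holds, (R2) gives $\mathrm{Req}(\mu,i+x,\mathcal G[x,K_{x,\tau}])$. Now (2) supplies the required $l$.

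*Every $\lambda$ satisfying $\gamma_i$ lies in $\mathcal G_i$.* Fix a witness $W$ and put

$$\mathcal G=\{\mu\in\mathcal G_{i+1}:Z_\mu=Z\text{ and }Y_\mu\text{ is covered everywhere}\}.$$

Since $\lambda\in\mathcal G$, it suffices to show that $\mathcal G$ is $i$-coherent. Let $\mu\in\mathcal G$.

If $t\ge i+1$, then $\mathrm{Req}(\mu,t,\mathcal G_{i+1})$ holds. The branches of $\mu$ at $t$ in $\mathcal G_{i+1}$ share blocks $0,\dots,i$ with $\mu$, so they lie in $\mathcal G$. Now (R2) gives $\mathrm{Req}(\mu,t,\mathcal G)$.

If $t=i+x$ with $x\in[0,1)$, choose $\tau$ that covers $Y_\mu$ at $x$. Validity and (2) give $\mathrm{Req}(\mu,t,\mathcal G[x,K_{x,\tau}])$. Let $\nu\in\mathcal G[x,K_{x,\tau}]$ with $\nu\approx_t\mu$. The block $Y_\nu$ is covered at each $x'\le x$, since $Y_\mu$ is. For $x'>x$ there is $\tau'$ with $x'\in W_{\tau'}$ and

$$\tau'\subseteq\tau\cdot((x,x'];Z,Y_\nu)\subseteq\mathrm{tp}([0,x'];Z,Y_\nu),$$

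where the second inclusion follows from monotonicity and (3). So $\nu\in\mathcal G$, and (R2) again gives $\mathrm{Req}(\mu,t,\mathcal G)$. ∎

*Proof of Theorem 2.* By Lemmas 7 and 8, the instance has a solution iff the positive sentence

$$\exists\lambda\,\big(\gamma_0(\lambda)\wedge\lambda(0)\text{ makes }\varphi\text{ true}\big)$$

holds in $[0,1)$. This is decidable by Theorem 6. ∎

### E. TCTL

A TCTL structure [2] assigns to each labelled state $s$ a set $f(s)$, which we take to be nonempty, of maps from $\mathbb R_{\ge0}$ to states that start at $s$. Two closure conditions hold for $\rho\in f(s)$. The suffix of $\rho$ from time $t$ lies in $f(\rho(t))$, and replacing that suffix by any member of $f(\rho(t))$ gives a member of $f(s)$. Finite variability is not assumed. Formulas are built from propositions using Boolean connectives and the operators $\exists\,\mathsf U_{\sim c}$ and $\forall\,\mathsf U_{\sim c}$.

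**Corollary 9.** *Satisfiability over TCTL structures is decidable for TCTL formulas whose subscripts are of the form $<c$, $\le c$ or $=c$.*

*Proof.* Translate $p$ as $\exists\pi\,p_\pi$, and give each path quantifier a fresh variable. The non-strict until of TCTL becomes $\varphi_1\wedge(\varphi_1\mathsf U_I\varphi_2)$, with the extra disjunct $\varphi_2$ if $0\in I$. The result has no dependencies. Let $N$ exceed the sum of all subscripts, so that evaluation never reaches time $N$.

Given a structure and a state $s$, restrict the members of $f(s)$ to $[0,N)$. By the closure conditions, the branches of $\rho$ at $t$ continue exactly as the members of $f(\rho(t))$ do. So, by induction, the formula and its translation agree.

Conversely, given a system, prolong its executions by a fresh state from time $N$ on. Take the prefixes $\rho|_{[0,t]}$ as states, each labelled as its last point. For a prefix $u$ with domain $[0,t]$, let $f(u)$ consist of the maps $t'\mapsto\rho|_{[0,t+t']}$ with $\rho$ extending $u$. This is a TCTL structure with the same traces and branches below $N$.

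Now apply Theorem 2 with $\kappa$ and $\eta$ true. ∎

## V. Lower bounds

Systems in this section are finitely variable. A proposition $g$ that satisfies $\mathsf G(g\Rightarrow\neg g\,\mathsf U\,\top)$ therefore holds at only finitely many instants.

**Theorem 10.** *Let $d$ be one of $\exists\forall$, $\forall\forall$ and $\forall\exists$. Satisfiability with $N=3$ is undecidable for sentences all of whose dependencies have type $d$.*

*Proof.* Consider a finite set of Wang tiles that includes a blank tile with four white edges. It is undecidable whether the plane has a tiling with finitely many, but at least one, non-blank tiles [15]. Equivalently, we ask whether some square has a tiling with a white border and a non-blank tile in its bottom row.

Use propositions $g$ and $m$, and one proposition per tile. Let $\mathit{tile}$ be the disjunction of the tile propositions. Each execution will carry a grid and one row. The quantifier-free formula $\mathit{Row}(\pi)$ says the following.

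1. $g$ holds exactly at some times $0<s_1<\dots<s_n<1$, with $n\ge1$.
2. Exactly one tile holds at each time $2+s_j$, and none holds elsewhere. The alignment is expressed by $\mathsf G_{(0,1)}(g_\pi\Leftrightarrow\mathsf F_{=2}\mathit{tile}_\pi)$.
3. Consecutive tiles match, and both ends of the row are white.
4. $m$ holds exactly once, at some time $2+s_j$. We call $j$ the *index* of the row.
5. If $j=1$, all bottom edges are white and some tile is non-blank. If $j=n$, all top edges are white.

Conditions 3–5 are untimed properties of a finite sequence of events, written with $\mathsf U$ as usual.

Let $\mathit{Fit}(\pi,\pi')$ say that, at all future times, the tile of $\pi'$ fits on top of the tile of $\pi$. Put

$$\mathit{Here}(\pi)=\mathsf F_{=1}m_\pi,\qquad\mathit{Last}(\pi)=\mathsf F(m_\pi\wedge\mathsf G\neg\mathit{tile}_\pi),$$

$$\mathit{Next}(\pi,\pi')=\mathsf F\big(m_\pi\wedge(\neg\mathit{tile}_\pi\ \mathsf U\ (\mathit{tile}_\pi\wedge m_{\pi'}))\big).$$

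Up to renaming bound variables, the sentence is

$$\big(\forall\pi\,\mathit{Row}(\pi)\big)\ \wedge\ \exists\pi_0\,\mathsf G(g_{\pi_0}\Rightarrow\mathsf F_{=1}\theta_d),$$

where

$$\begin{aligned}
\theta_{\exists\forall}&=\exists\pi\,\big(\mathit{Here}(\pi)\wedge\forall\pi'(\mathit{Next}\Rightarrow\mathit{Fit})\big),\\
\theta_{\forall\forall}&=\big(\exists\pi\,\mathit{Here}(\pi)\big)\wedge\forall\pi\forall\pi'(\mathit{Next}\Rightarrow\mathit{Fit}),\\
\theta_{\forall\exists}&=\big(\exists\pi\,\mathit{Here}(\pi)\big)\wedge\forall\pi\,\big(\mathit{Last}(\pi)\vee\exists\pi'(\mathit{Next}\wedge\mathit{Fit})\big).
\end{aligned}$$

Its only dependency is that of $\pi'$ on $\pi$, which has type $d$.

A tiling of the $n\times n$ square gives a model with $n$ executions. They agree on $[0,2]$, and the $j$-th carries row $j$ with index $j$.

Conversely, let $\rho_0$ witness $\pi_0$ in a model, with grid $s_1<\dots<s_n$. Its branches after time 1 share this grid. For each $j$, the first quantifier of $\theta_d$ at time $1+s_j$ provides a branch $\rho_j$ of index $j$. Note that $\rho_{j+1}\approx_{1+s_j}\rho_0\approx_{1+s_j}\rho_j$.

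If $d$ is $\exists\forall$ or $\forall\forall$, then $\theta_d$ at time $1+s_j$ forces $\rho_{j+1}$ to fit on $\rho_j$. If $d$ is $\forall\exists$, start from $\rho_1$ and apply the second conjunct $n-1$ times at time $1+s_1$. In each case we obtain a tiling of the square. ∎

Theorems 2 and 10 together prove Theorem 1.

**Theorem 11.** *With $N$ as part of the input, satisfiability of sentences without dependencies is not elementary.*

*Proof.* Satisfiability of first-order sentences $Q_1x_1\cdots Q_nx_n\,\chi$ over nonempty finite words, with $\chi$ quantifier-free, is not elementary [23]. Put $N=2n+1$. Use a proposition for each letter and each variable, and let $\mathit{pos}$ be the disjunction of the letters. Require the following of every execution.

1. The letters spell a nonempty finite word at instants of $(0,1)$, and occur nowhere else.
2. Each $x_j$ holds exactly once, at a time $2j+s$ with $s$ a position of the word.
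3. These positions satisfy $\chi$.
4. If $Q_j$ is universal, then $\mathsf G(\mathit{pos}\Rightarrow\mathsf F_{=2j-1}\exists\pi'\,\mathsf F_{=1}(x_j)_{\pi'})$.

For condition 3, the formula $h_j=\mathit{pos}\wedge\mathsf F_{=2j}x_j$ marks the position chosen for $x_j$. So $a(x_j)$ is $\mathsf F(a\wedge h_j)$, and $x_i<x_j$ is $\mathsf F(h_i\wedge\mathsf Fh_j)$. The resulting sentence has polynomial size and no dependency.

In a model, the word and the first $j$ positions of any execution satisfy $Q_{j+1}x_{j+1}\cdots Q_nx_n\,\chi$. This follows by downward induction on $j$. The execution itself supplies an existential witness. For a universal variable, condition 4 supplies a branch for every value, with the word and the earlier choices unchanged.

Conversely, given a word that satisfies the first-order sentence, take one execution for each assignment consistent with fixed Skolem functions, using labels as states. This system meets conditions 1–4. ∎

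## VI. Related Work

The closest work is that of Deka et al. [7], from which we take the logic and the motivating examples. There the automaton is given, so a path quantifier ranges over a set that is already definable. Stacking comes from Ouaknine, Rabinovich and Worrell [19]. Jenkins et al. work backwards through unit intervals to decide emptiness of alternating timed automata over bounded time [13]. They also solve bounded-time synthesis of MSO-definable operators from linear-time specifications [14]. Lemma 8 follows the order of elimination in [13], but treats arbitrary predicates and obligations that arise at every real instant.

La Torre and Napoli [17] obtain a decidable dense-time branching logic with no time bound by excluding equality from the timing constraints. Corollary 9 keeps equality and bounds the operators. Without a metric, branching logics over general trees were decided by Burgess [3] and by Gurevich and Shelah [11].

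For linear hyperproperties, satisfiability is decidable for the prefix $\exists^*\forall^*$ and undecidable for $\forall\exists$. This holds both in the untimed case [8] and for HyperMITL [12]. Our $\forall\exists$ reduction follows the idea of [8], in which each trace demands a successor. Our $\exists\forall$ reduction does not conflict with these results, because its quantifiers lie below a temporal operator. In discrete time, Coenen et al. [6] study decidable fragments of HyperCTL\*, including the existential one. Fortin et al. [9] show that satisfiability of the full logic is $\Sigma^2_1$-complete.

Burgess and Gurevich [4] decided the sentences over the reals that consist of existential set quantifiers followed by a first-order formula. Theorem 6 lets these quantifiers alternate with quantifiers over points and finite sets. On finite structures, the analogous closure under point quantifiers is the closed monadic NP of Ajtai, Fagin and Stockmeyer [1]. Our contribution to Theorem 6 is the transfer to Borel sets. The decision procedure for the Borel theory is Manthe's [18], and extends Rabin's for $F_\sigma$ sets [20].

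## VII. Conclusions and future work

A time bound makes satisfiability decidable for the branching extension of MTL, with no variability assumption. Comparisons among existentially quantified executions preserve decidability. Over finitely variable systems, each of the other three types of dependency destroys it.

**Complexity.** By Theorem 11, no elementary procedure exists when the time bound is part of the input. We have not determined the complexity for a fixed bound, or for TCTL alone.

**Algorithmic implications.** The formula $\gamma_0$ is a finite description of a solution whenever one exists. That solution may be nondeterministic and need not be a timed automaton. Theorem 2 does not say whether a deterministic or finite-state solution exists, and we leave the existence of timed automaton models open.
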